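\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\bf{#1}}}
\newcommand{\g}[1]{\bm{#1}}
\newcommand{\C}[1]{{\cal {#1}}}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Convergence Rate for Radau hp Collocation
in Constrained Optimal Control\thanks{January 2027.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the local convergence theorem of Hager, Hou,
Mohapatra, Rao, and Wang on Radau $hp$-collocation for control problems with a
convex control constraint. As in their work, the mesh is uniform, the data are
smooth, the optimal state and costate have at least two square integrable
derivatives, and the Hamiltonian and terminal cost are strongly convex along
the solution. If the polynomial degree $N$ is at least 2 and the ratio of the
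mesh width to $N$ is small enough, then the discrete problem has a strict local
minimizer, and its sup-norm error is bounded by powers of this ratio.
The proof applies one monotonicity inequality to the nonlinear optimality
system written in integral form. It involves no linearized problem and no
differentiation matrices. It also removes the mesh restriction in the original
theorem, so global polynomials are covered without a smallness condition on
the dynamics, and it gains half a power of $N$ in the costate term of the bound.
\end{abstract}

\begin{keywords}
hp collocation, Radau collocation, convergence rate, optimal control,
monotonicity
\end{keywords}

\begin{AMS}
49M25, 49M37, 65K05, 90C30
\end{AMS}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{A SHORT CONVERGENCE PROOF}{RADAU HP COLLOCATION}

\section{Introduction}
\label{introduction}
A short convergence proof is developed for the Radau $hp$-discretization of
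the control problem
\begin{equation}\label{P}
\left. \begin{array}{cl}
\mbox{minimize} & C(\m{x}(1))\\
\mbox{subject to} & \dot{\m{x}}(t)= \m{f}(\m{x}(t), \m{u}(t)), \quad
\m{u}(t) \in \C{U}, \quad t\in\Omega_0,\\
& \m{x}(0)=\m{a}, \quad
(\m{x}, \m{u}) \in \C{C}^1(\Omega_0) \times \C{C}^0 (\Omega_0).
\end{array} \right\}
\end{equation}
Here $\Omega_0 = [0,1]$, the state has values in $\mathbb{R}^n$, the vector
$\m{a}$ is given, and $\C{U} \subset \mathbb{R}^m$ is closed and convex.

Divide $\Omega_0$ into $K \ge 1$ intervals $[t_{k-1}, t_k]$ with $t_k = k/K$.
Each has half-width $h = 1/(2K)$ and midpoint $t_{k-1/2}$. A function $\m{v}$
on $\Omega_0$ is described by its pieces
$\m{v}_k(\tau) = \m{v}(t_{k-1/2} + h\tau)$, $\tau \in \Omega := [-1,1]$.
Let $\C{P}_N$ be the polynomials of degree at most $N$, and let
$-1 < \tau_1 < \ldots < \tau_N = 1$ be the Radau points. Their quadrature
weights $\omega_i$ are positive, and \cite[Thm.~3.26]{ShenTangWang11}
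\begin{equation}\label{exact}
\int_{\Omega} w(\tau) \; d\tau = \sum_{i=1}^N \omega_i w(\tau_i)
\quad \mbox{for all } w \in \C{P}_{2N-2}.
\end{equation}
With the convention $\m{x}_0(1) = \m{a}$, the discrete problem is
\begin{equation}\label{D}
\left. \begin{array}{cll}
\mbox{minimize} & C(\m{x}_K(1))&\\
\mbox{subject to} & \dot{\m{x}}_k(\tau_i)=
h \m{f}(\m{x}_k(\tau_i), \m{u}_{ki}), \quad \m{u}_{ki} \in \C{U},
& 1 \le i \le N, \\
& \m{x}_k(-1)=\m{x}_{k-1}(1), \quad \m{x}_k \in \C{P}_N^n, & 1 \le k \le K.
\end{array} \right\}
\end{equation}

Radau collocation and its costate approximation are developed in \cite{Garg10},
and the integral form is studied in \cite{Francolin15}. Convergence rates for
global polynomials appear in \cite{HagerHouRao15} for unconstrained Radau
collocation and in \cite{HagerLiu18} for Gauss collocation with control
constraints. The theorem reproved here is Theorem~1.1 of Hager, Hou, Mohapatra,
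Rao, and Wang \cite{HHMRW}. Their proof linearizes the optimality conditions,
identifies the linearization with a quadratic program, establishes its
stability in a mesh-dependent norm, and applies a fixed point result from
\cite{DHV00}. It relies on four matrix properties (P1)--(P4), the last of which
is a hypothesis in \cite{HHMRW}, and on several cited interpolation estimates.
Weighted norm bounds of the required type for Gauss and Radau integration
matrices were later established by Chen, Du, Hager, and Yang \cite{Chen19}.

We use the regularity assumption of \cite{HHMRW}. Throughout, $|\cdot|$ is the
Euclidean norm and $\C{B}_\rho(\m{y})$ is the closed ball of radius $\rho$
about $\m{y}$.

{\bf Smoothness.}
There is a local minimizer $(\m{x}^*, \m{u}^*)$ of (\ref{P}) and a $\rho > 0$
for which $C$ has Lipschitz continuous first and second derivatives on
$\C{B}_\rho(\m{x}^*(1))$, and $\m{f}$ has Lipschitz continuous first and second
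derivatives on the closure of an open set containing all the balls
$\C{B}_\rho(\m{x}^*(t), \m{u}^*(t))$, $t \in \Omega_0$.

The Hamiltonian is
$H(\m{x}, \m{u}, \g{\lambda}) = \g{\lambda}\tr \m{f}(\m{x}, \m{u})$.
The costate $\g{\lambda}^*$ is defined by the first of the following relations,
and the second is the minimum principle:
\begin{eqnarray}
&\dot{\g{\lambda}}^* = -\nabla_x H(\m{x}^*, \m{u}^*, \g{\lambda}^*), \quad
\g{\lambda}^*(1) = \nabla C(\m{x}^*(1)),& \label{costate}\\
&-\nabla_u H(\m{x}^*, \m{u}^*, \g{\lambda}^*) \in N_{\C{U}}(\m{u}^*)
\quad \mbox{on } \Omega_0.& \label{controlmin}
\end{eqnarray}
The normal cone $N_{\C{U}}(\m{u})$ at $\m{u} \in \C{U}$ consists of the $\m{w}$
with $\m{w}\tr(\m{v} - \m{u}) \le 0$ for every $\m{v} \in \C{U}$.
The discrete counterparts of (\ref{costate})--(\ref{controlmin}) are the
following conditions on $\g{\lambda}_k \in \C{P}_{N-1}^n$, $1 \le k \le K$,
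in which $\g{\lambda}_{K+1}(-1)$ stands for $\nabla C(\m{x}_K(1))$:
\begin{eqnarray}
\dot{\g{\lambda}}_k(\tau_i) &=&
-h\nabla_x H(\m{x}_k(\tau_i), \m{u}_{ki}, \g{\lambda}_k(\tau_i)),
\quad 1 \le i < N, \label{dcostate}\\
\dot{\g{\lambda}}_k(1) &=&
-h\nabla_x H(\m{x}_k(1), \m{u}_{kN}, \g{\lambda}_k(1))
+ (\g{\lambda}_k(1) - \g{\lambda}_{k+1}(-1))/\omega_N, \label{dterminal}\\
N_{\C{U}}(\m{u}_{ki}) &\ni&
-\nabla_u H(\m{x}_k(\tau_i), \m{u}_{ki}, \g{\lambda}_k(\tau_i)),
\quad 1 \le i \le N. \label{dcontrolmin}
\end{eqnarray}
Of the two further assumptions in \cite{HHMRW}, we keep only the first.
\begin{itemize}
\item[(A1)]
There is an $\alpha > 0$ such that all eigenvalues of $\nabla^2 C(\m{x}^*(1))$
and of $\nabla^2_{(x,u)} H(\m{x}^*(t), \m{u}^*(t), \g{\lambda}^*(t))$,
$t \in \Omega_0$, are at least $\alpha$.
\end{itemize}
\smallskip

For an integer $s \ge 1$, let $\C{H}^s$ be the usual Sobolev space, and let
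$\C{PH}^s(\Omega_0)$ be the continuous functions that are in $\C{H}^s$ on each
mesh interval. The seminorm $|\cdot|_{\C{PH}^s(\Omega_0)}$ is the
$\C{L}^2(\Omega_0)$ norm of the piecewise derivative of order $s$.
The error in a discrete solution
$(\m{x}_k^N, \m{u}_{ki}^N, \g{\lambda}_k^N)$ is measured by
\[
\C{E} = \max_{k, \, i, \, \tau \in \Omega} \left\{
|\m{x}_k^N(\tau) - \m{x}_k^*(\tau)|, \;
|\m{u}_{ki}^N - \m{u}_k^*(\tau_i)|, \;
|\g{\lambda}_k^N(\tau) - \g{\lambda}_k^*(\tau)| \right\}.
\]

\begin{theorem}\label{maintheorem}
Suppose that Smoothness and {\rm (A1)} hold and that
$\m{x}^*, \g{\lambda}^* \in \C{H}^2(\Omega_0)$.
There are constants $\epsilon_0 > 0$ and $c$, independent of $h$, $N$, and
$\eta$, with the following property. If $N \ge 2$ and $h/N \le \epsilon_0$,
then $(\ref{D})$ has a strict local minimizer and an associated multiplier
satisfying $(\ref{dcostate})$--$(\ref{dcontrolmin})$. For each integer
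$\eta \ge 2$ such that $\m{x}^*, \g{\lambda}^* \in \C{PH}^\eta(\Omega_0)$,
we have
\begin{equation}\label{maineq}
\C{E} \le
\left(\frac{ch}{N}\right)^{p-1} |\m{x}^*|_{\C{PH}^p(\Omega_0)} +
\left(\frac{ch}{N}\right)^{q-1} |\g{\lambda}^*|_{\C{PH}^q(\Omega_0)},
\end{equation}
where $p = \min(\eta, N+1)$ and $q = \min(\eta, N)$.
\end{theorem}
\smallskip

This contains \cite[Thm.~1.1]{HHMRW}. Indeed, $\m{x}^*$ and $\g{\lambda}^*$ are
continuously differentiable, so the hypothesis
$\m{x}^*, \g{\lambda}^* \in \C{PH}^\eta(\Omega_0)$ made there puts them in
$\C{H}^2(\Omega_0)$. Since $h \le 1/2$, the condition $h/N \le \epsilon_0$ holds
if $N$ is large or if $h$ is small. The error in \cite{HHMRW} is measured at
$\tau = -1, \tau_1, \ldots, \tau_N$, so it is at most $\C{E}$. Finally, the
costate term there has the factor $h^{q-1}(c/N)^{q-1.5}$, and
$(c/N)^{q-1} \le (c^2/N)^{q-1.5}$ when $c \ge 1$ and $q \ge 2$.
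We need neither (P4) nor the assumption (A2) of \cite{HHMRW}, which requires
the row and column sum norms of $\nabla_x \m{f}(\m{x}^*, \m{u}^*)$ to stay below
$1/(2h)$. In particular, $K = 1$ is allowed however large these norms are.

In Section~\ref{abstract} the optimality conditions are written as an equation
$\C{T}(\g{\theta}) = \m{0}$ involving an integration operator and its adjoint.
The adjoint is exact backward integration plus one explicit Legendre term, and
this formula takes the place of (P1)--(P4). Section~\ref{sect_interp} proves the
only interpolation estimate that is needed, and Section~\ref{residual} applies
it to the residual. Section~\ref{inverse} gives a Gronwall inequality for the
costate. In Section~\ref{Lip} the monotonicity of the Hamiltonian system is used
twice, once summed over the collocation points and once at a single point, to
show that $\C{T}^{-1}$ is Lipschitz continuous. Apart from textbook facts about
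Legendre polynomials and convex sets, the proof takes for granted only
(\ref{exact}) and invariance of domain.

The devices being combined are known. Monotonicity for saddle functions is due
to Rockafellar \cite{Rockafellar70}, and pairing a state difference with a
costate difference is a standard technique for forward-backward systems
\cite{HuPeng95}. The control constraint is handled by Robinson's normal map
\cite{Robinson92}. Existence is deduced from stability as in Stetter
\cite{Stetter73} and L\'opez-Marcos and Sanz-Serna \cite{LopezSanz88}, and local
optimality follows from Mangasarian's argument \cite{Mangasarian66}. The formula
for the adjoint is a time-reversed form of the discontinuous Galerkin
reconstruction of Makridakis and Nochetto \cite{MakridakisNochetto06}.

{\bf Notation.}
The {\it nodes} are the points $t_{ki} = t_{k-1/2} + h\tau_i$, $1 \le k \le K$,
$1 \le i \le N$, and $\m{v}_{ki} = \m{v}_k(\tau_i)$ is a nodal value. If
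$\m{v}$ jumps at mesh points, then $\m{v}_k(\pm 1)$ are limits from inside
interval $k$. A bound holds {\it everywhere} if it holds for every piece on all
of $\Omega$. Let $\C{V}_N$ be the space of functions whose pieces are
polynomials of degree at most $N-1$, and let $\C{I}_N \m{v} \in \C{V}_N$ have the
same nodal values as $\m{v}$. The operator $\C{I}_{N-1}$ uses the $(N-1)$-point
Radau rule. An array of nodal values is identified with its interpolant in
$\C{V}_N$. We write $\|\cdot\|$ for the $\C{L}^2$ norm,
$\|\m{v}\|_\infty = \max_{k,i} |\m{v}_{ki}|$, and
\begin{equation}\label{ip}
\langle \m{v}, \m{w} \rangle_\omega :=
\sum_{k=1}^K \sum_{i=1}^N h \omega_i \m{v}_{ki}\tr \m{w}_{ki} =
\int_0^1 (\C{I}_N \m{v})\tr (\C{I}_N \m{w}) \; dt,
\end{equation}
where the equality is (\ref{exact}). The weights $h\omega_i$ in this sum add up
to 1, so the associated norm satisfies
$\|\m{v}\|_\omega = \|\C{I}_N \m{v}\| \le \|\m{v}\|_\infty$.
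The Legendre polynomial $P_j$ has $P_j(\pm 1) = (\pm 1)^j$, $|P_j| \le 1$ on
$\Omega$, and $\|P_j\|^2 = 2/(2j+1)$. We set $\epsilon = h/N$ and, except in
Section~\ref{sect_interp}, assume that $N \ge 2$. The letter $c$ denotes
constants that do not depend on $h$, $N$, or $\eta$.

\section{Abstract setting}
\label{abstract}
Let $R = (P_N + P_{N-1})/2$. For $\m{g} \in \C{V}_N$, define $\C{J}\m{g}$ and
$\C{J}^\dagger \m{g}$ by
\[
(\C{J}\m{g})(t) = \int_0^t \m{g}(s) \; ds, \qquad
(\C{J}^\dagger \m{g})_k = \m{y}_k + \g{\beta}_k R,
\]
where
\begin{equation}\label{ybeta}
\m{y}(t) = \int_t^1 \m{g}(s) \; ds \quad \mbox{and} \quad
\g{\beta}_k = h \int_\Omega \m{g}_k P_{N-1} \; d\tau .
\end{equation}
Subtracting an element $\m{w}$ of $\C{V}_{N-1}$ from $\m{g}$ does not change
$\g{\beta}_k$. By the Schwarz inequality,
$|\g{\beta}_k| \le \sqrt{2h/(2N-1)} \, \|\m{g} - \m{w}\|$. Since $|R| \le 1$,
\begin{equation}\label{close}
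|\C{J}^\dagger \m{g} - \m{y}| \le \sqrt{2\epsilon} \, \|\m{g} - \m{w}\|
\quad \mbox{everywhere, for all } \m{w} \in \C{V}_{N-1}.
\end{equation}
In particular, since $2\epsilon \le 1$,
\begin{equation}\label{bounded}
|\C{J}\m{g}| \le \|\m{g}\| \quad \mbox{and} \quad
|\C{J}^\dagger \m{g}| \le 2\|\m{g}\| \quad \mbox{everywhere}.
\end{equation}

\begin{proposition}\label{equiv}
Given $\m{g} \in \C{V}_N$ and $\m{b} \in \mathbb{R}^n$, let
$\g{\lambda} = \m{b} + \C{J}^\dagger \m{g}$ and
$\g{\lambda}_{K+1}(-1) = \m{b}$. Then $\g{\lambda} \in \C{V}_N$, and
\begin{equation}\label{adjeq}
\dot{\g{\lambda}}_k(\tau_i) = -h\m{g}_{ki} \;\; (i < N), \quad
\dot{\g{\lambda}}_k(1) = -h\m{g}_{kN} +
(\g{\lambda}_k(1) - \g{\lambda}_{k+1}(-1))/\omega_N .
\end{equation}
Moreover,
\begin{equation}\label{adjoint}
\langle \C{J}\m{v}, \m{g} \rangle_\omega =
\langle \m{v}, \C{J}^\dagger \m{g} \rangle_\omega
\quad \mbox{for all } \m{v} \in \C{V}_N.
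\end{equation}
\end{proposition}

\begin{proof}
The polynomial $R$ is orthogonal to $\C{P}_{N-2}$, with $R(-1) = 0$ and
$R(1) = 1$. Hence, by (\ref{exact}) and an integration by parts,
\begin{equation}\label{R}
\sum_{i=1}^N \omega_i \dot{R}(\tau_i) \ell(\tau_i) =
\int_\Omega \dot{R} \ell \; d\tau = \ell(1)
\quad \mbox{for all } \ell \in \C{P}_{N-1}.
\end{equation}
Taking $\ell = P_{N-1}$ shows that
$\dot{\g{\lambda}}_k = -h\m{g}_k + \g{\beta}_k \dot{R} \in \C{P}_{N-1}^n$
is orthogonal to $P_{N-1}$. Thus $\g{\lambda} \in \C{V}_N$. Taking for $\ell$
the Lagrange basis polynomials gives $\dot{R}(\tau_i) = 0$ for $i < N$ and
$\dot{R}(1) = 1/\omega_N$. This yields (\ref{adjeq}), because
$\g{\lambda}_k(1) - \g{\lambda}_{k+1}(-1) = \g{\beta}_k$ by the continuity
of $\m{y}$.

For $\m{z} \in \C{P}_N^n$, apply (\ref{exact}) to the derivative of
$\m{z}\tr\g{\lambda}_k$ and insert (\ref{adjeq}):
\begin{equation}\label{sbp}
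\sum_{i=1}^N \omega_i \left[ \dot{\m{z}}(\tau_i)\tr \g{\lambda}_k(\tau_i)
- h \m{z}(\tau_i)\tr \m{g}_{ki} \right] =
\m{z}(1)\tr \g{\lambda}_{k+1}(-1) - \m{z}(-1)\tr \g{\lambda}_k(-1).
\end{equation}
Take $\m{b} = \m{0}$ and $\m{z} = (\C{J}\m{v})_k$, and sum over $k$. The right
side telescopes to zero, and (\ref{adjoint}) follows.
\end{proof}
\smallskip

Next we fix a neighborhood of the solution. By Smoothness and (A1), there are
$r \in (0, \rho/2]$ and $L > 0$ such that for every $t \in \Omega_0$,
\begin{equation}\label{hess}
\nabla^2_{(x,u)} H \succeq (\alpha/2) \m{I}
\quad \mbox{and} \quad |\nabla^2_{(x,u,\lambda)} H| \le L
\end{equation}
on the convex set
\[
\C{N}(t) = \C{B}_r(\m{x}^*(t)) \times \C{B}_r(\m{u}^*(t)) \times
\C{B}_r(\g{\lambda}^*(t)),
\]
and such that $\m{0} \preceq \nabla^2 C \preceq L\m{I}$ on
$\C{B}_r(\m{x}^*(1))$. In particular, $\nabla_x H$, $\nabla_u H$, and
$\m{f} = \nabla_\lambda H$ have Lipschitz constant $L$ on $\C{N}(t)$.

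Let $\Pi$ be the Euclidean projection onto $\C{U}$. It is nonexpansive, and
$\m{u} = \Pi \m{z}$ if and only if $\m{u} \in \C{U}$ and
$\m{z} - \m{u} \in N_{\C{U}}(\m{u})$. Our unknown is a triple of nodal arrays
$\g{\theta} = (\m{X}, \m{Z}, \g{\Lambda})$, with
$\|\g{\theta}\|_\infty = \max \{ \|\m{X}\|_\infty, \|\m{Z}\|_\infty,
\|\g{\Lambda}\|_\infty \}$. It determines the vector
$\m{b} = \nabla C(\m{X}_{KN})$ and, node by node, the arrays
\[
\m{U} = \Pi \m{Z}, \quad \m{F} = \m{f}(\m{X}, \m{U}), \quad
\m{G} = \nabla_x H(\m{X}, \m{U}, \g{\Lambda}), \quad
\m{W} = \nabla_u H(\m{X}, \m{U}, \g{\Lambda}).
\]
Define $\C{T}(\g{\theta})$ to be the nodal values of
\begin{equation}\label{T}
\C{T}_1 = \m{X} - \m{a} - \C{J}\m{F}, \quad
\C{T}_2 = \g{\Lambda} - \m{b} - \C{J}^\dagger \m{G}, \quad
\C{T}_3 = \m{Z} - \m{U} + \m{W}.
\end{equation}
Suppose that $\C{T}(\g{\theta}) = \m{0}$, and put
\begin{equation}\label{recover}
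\m{x}^N = \m{a} + \C{J}\m{F}, \quad \m{u}^N_{ki} = \m{U}_{ki}, \quad
\g{\lambda}^N = \m{b} + \C{J}^\dagger \m{G}.
\end{equation}
Then $\m{x}^N$ and $\g{\lambda}^N$ have nodal values $\m{X}$ and $\g{\Lambda}$,
and $(\m{x}^N, \m{u}^N)$ is feasible in (\ref{D}). Conditions
(\ref{dcostate})--(\ref{dterminal}) hold by (\ref{adjeq}), and
(\ref{dcontrolmin}) holds since $-\m{W} = \m{Z} - \Pi\m{Z}$. Furthermore,
(\ref{sbp}) with $\m{g} = \m{G}$ says that the Lagrangian of (\ref{D}) is
stationary in $\m{x}_k$, with multipliers $\omega_i \g{\lambda}_k^N(\tau_i)$ for
the dynamics and $\g{\lambda}_k^N(-1)$ for the continuity condition.

Let $\g{\theta}^*$ consist of the nodal values of $\m{x}^*$,
$\m{u}^* - \nabla_u H(\m{x}^*, \m{u}^*, \g{\lambda}^*)$, and $\g{\lambda}^*$.
A star marks the quantities determined by $\g{\theta}^*$. By
(\ref{controlmin}), $\m{U}^*$ consists of the nodal values of $\m{u}^*$. Hence
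$\C{T}_3(\g{\theta}^*) = \m{0}$, and
\begin{equation}\label{FG}
\m{F}^* = \C{I}_N \dot{\m{x}}^*, \quad
\m{G}^* = -\C{I}_N \dot{\g{\lambda}}^*, \quad \m{b}^* = \g{\lambda}^*(1).
\end{equation}
On the ball
$\C{B} = \{ \g{\theta} : \|\g{\theta} - \g{\theta}^*\|_\infty \le r \}$ we have
$(\m{X}_{ki}, \m{U}_{ki}, \g{\Lambda}_{ki}) \in \C{N}(t_{ki})$, so $\C{T}$ is
defined and continuous there. A zero of $\C{T}$ will be supplied by the
following form of Stetter's lemma \cite{Stetter73, LopezSanz88}.
\smallskip

\begin{proposition}\label{prop}
Let $\C{B}$ be the closed ball of radius $r$ about $\g{\theta}^*$ in a finite
dimensional normed space, and let $\C{T}$ map $\C{B}$ continuously into the same
space. Suppose that for some $\gamma > 0$,
\begin{equation}\label{stable}
\|\g{\theta}' - \g{\theta}\| \le
\gamma \|\C{T}(\g{\theta}') - \C{T}(\g{\theta})\|
\quad \mbox{for all } \g{\theta}, \g{\theta}' \in \C{B}.
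\end{equation}
If $\gamma \|\C{T}(\g{\theta}^*)\| < r$, then $\C{T}$ has a unique zero
$\g{\theta} \in \C{B}$, and
$\|\g{\theta} - \g{\theta}^*\| \le \gamma \|\C{T}(\g{\theta}^*)\|$.
\end{proposition}

\begin{proof}
Invariance of domain \cite[Thm.~2B.3]{Hatcher02} states that a continuous
injective map from an open subset of $\mathbb{R}^d$ into $\mathbb{R}^d$ has open
image. Let $\C{D}$ be the open ball of radius $r/\gamma$ about
$\C{T}(\g{\theta}^*)$. By (\ref{stable}), $\C{T}$ is injective and maps no
boundary point of $\C{B}$ into $\C{D}$. Hence $\C{D} \cap \C{T}(\C{B})$ is open.
It is also nonempty, and it is closed relative to $\C{D}$ since $\C{B}$ is
compact. It therefore equals $\C{D}$, which contains $\m{0}$. The estimate is a
case of (\ref{stable}).
\end{proof}

\section{Interpolation error in $\C{L}^2$}
\label{sect_interp}
Estimates of the following kind are classical
\cite{BernardiMaday92, Canuto06}. We give a proof that keeps track of the
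dependence on $s$ and uses no information about the location of the Radau
points. Its first step is the familiar large sieve argument for quadrature
sums (compare \cite{LubinskyMateNevai87}).
\smallskip

\begin{lemma}\label{interp}
There is an absolute constant $c$ such that if $1 \le s \le N$ and
$g \in \C{PH}^s(\Omega_0)$, then
\[
\|g - \C{I}_N g\| \le (ch/N)^s |g|_{\C{PH}^s(\Omega_0)} .
\]
\end{lemma}

\begin{proof}
By scaling and summing over the mesh intervals, it suffices to show that
$\|g - \C{I}_N g\| \le (c/N)^s \|g^{(s)}\|$ for scalar $g \in \C{H}^s(\Omega)$.
In this proof, norms and interpolants refer to $\Omega$.

Let $M$ be the largest odd integer not exceeding $N$, and divide $\Omega$ into
$M$ intervals of length $2/M$. Let $\Gamma$ be one of them, with midpoint
$\bar{\tau}$, and define
\[
\ell(\tau) = \frac{\sin (M \arcsin y)}{My}, \qquad y = (\tau - \bar{\tau})/2 .
\]
Up to sign, the numerator is the odd Chebyshev polynomial of degree $M$ in $y$,
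so $\ell \in \C{P}_{N-1}$. On $\Omega$ we have
$|\ell| \le \min \{1, 1/|My|\}$. On $\Gamma$ we have $|M \arcsin y| \le \pi/4$,
and hence $\ell \ge 2/\pi$. By (\ref{exact}),
\[
\sum_{\tau_i \in \Gamma} \omega_i \le
\frac{\pi^2}{4} \int_\Omega \ell^2 \; d\tau \le \frac{2\pi^2}{M} .
\]
Any $E \in \C{H}^1(\Omega)$ satisfies
$\max_\Gamma E^2 \le M \int_\Gamma E^2 + (4/M) \int_\Gamma \dot{E}^2$.
Multiply these two inequalities, sum over $\Gamma$, and use $M \ge N/2$ to get
\begin{equation}\label{sample}
\|\C{I}_N E\|^2 = \sum_{i=1}^N \omega_i E(\tau_i)^2 \le
c \left( \|E\|^2 + N^{-2} \|\dot{E}\|^2 \right).
\end{equation}

Now let $E = g - w$, where $w \in \C{P}_{N-1}$ is chosen so that $E(-1) = 0$ and
$\dot{E}$ is orthogonal to $\C{P}_{N-2}$ (with $\C{P}_{-1} = \{0\}$).
If $N \ge 2$, then
\[
\dot{E} = \sum_{j \ge N-1} a_j P_j \quad \mbox{and} \quad
E = \sum_{j \ge N-1} a_j \frac{P_{j+1} - P_{j-1}}{2j+1} .
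\]
Since $\|P_{j \pm 1}\| \le 2\|P_j\|$, orthogonality gives
$\|E\| \le (4/N) \|\dot{E}\|$. For $N = 1$ this bound follows directly from
$E(-1) = 0$. Thus by (\ref{sample}),
\[
\|g - \C{I}_N g\| = \|E - \C{I}_N E\| \le \frac{c}{N} \|\dot{E}\| =
\frac{c}{N} \min_{v \in \C{P}_{N-2}} \|\dot{g} - v\| .
\]
If $s = 1$, take $v = 0$. Otherwise, take $v = \C{I}_{N-1}\dot{g}$ and repeat.
After $s$ steps,
\[
\|g - \C{I}_N g\| \le \frac{c^s \|g^{(s)}\|}{N(N-1) \cdots (N-s+1)} .
\]
The denominator is at least $(N!)^{s/N} \ge (N/3)^s$, which completes the proof.
\end{proof}

\section{Analysis of the residual}
\label{residual}
Let $\C{R}_\eta$ denote the right side of (\ref{maineq}). As $p - 1$ and $q - 1$
are at least 1, a constant multiple of $\C{R}_\eta$ can be absorbed by enlarging
the constant $c$ in $\C{R}_\eta$, uniformly in $\eta$.
\smallskip

\begin{lemma}\label{residuallemma}
If $\m{x}^*, \g{\lambda}^* \in \C{PH}^\eta(\Omega_0)$ with $\eta \ge 2$, then for
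a suitable $c$,
\[
|\m{x}^* - \m{a} - \C{J}\m{F}^*| +
|\g{\lambda}^* - \m{b}^* - \C{J}^\dagger \m{G}^*| \le \C{R}_\eta
\quad \mbox{everywhere}.
\]
In particular, $\|\C{T}(\g{\theta}^*)\|_\infty \le \C{R}_\eta$.
\end{lemma}

\begin{proof}
By (\ref{FG}), the first term is at most
$\|\dot{\m{x}}^* - \C{I}_N \dot{\m{x}}^*\|$. Apply Lemma~\ref{interp} with
$s = p - 1 \le N$. By (\ref{FG}) and (\ref{close}) with
$\m{w} = -\C{I}_{N-1} \dot{\g{\lambda}}^*$, the second term is at most
\[
\|\dot{\g{\lambda}}^* - \C{I}_N \dot{\g{\lambda}}^*\| +
\|\C{I}_N \dot{\g{\lambda}}^* - \C{I}_{N-1} \dot{\g{\lambda}}^*\| \le
2\|\dot{\g{\lambda}}^* - \C{I}_N \dot{\g{\lambda}}^*\| +
\|\dot{\g{\lambda}}^* - \C{I}_{N-1} \dot{\g{\lambda}}^*\| .
\]
Apply Lemma~\ref{interp} with $s = q - 1 \le N - 1$, noting that
$N - 1 \ge N/2$.
\end{proof}

\section{Stability of the costate dynamics}
\label{inverse}
The exponential weight used in the usual proof of Gronwall's inequality can be
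carried over to the nodes at a cost of order $\epsilon = h/N$. This is the
reason that no separate condition on $h$ is needed.
\smallskip

\begin{lemma}\label{gronwall}
There are constants $\epsilon_1 > 0$ and $c$, depending only on $L$, for which
the following holds when $\epsilon \le \epsilon_1$. If $\m{g} \in \C{V}_N$,
$\psi$ is a nonnegative nodal array, and
$|\m{g}| \le L |\C{J}^\dagger \m{g}| + \psi$ at every node, then
$\|\m{g}\| \le c \|\psi\|_\omega$.
\end{lemma}

\begin{proof}
Let $\m{y}$ be as in (\ref{ybeta}). By (\ref{close}) with $\m{w} = \m{0}$,
\begin{equation}\label{g}
|\m{g}| \le L|\m{y}| + \chi \quad \mbox{at every node, where }
\chi = \psi + L\sqrt{2\epsilon} \, \|\m{g}\| .
\end{equation}
Put $\phi(t) = \exp (2(L+1)t)$. Since $\dot{\m{y}} = -\m{g}$ and
$\m{y}(1) = \m{0}$, integration by parts gives
\[
(L+1) \int_0^1 \phi |\m{y}|^2 \; dt \le \int_0^1 \phi \, \m{y}\tr \m{g} \; dt .
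\]
As $|\m{y}| \le \|\m{g}\|$ everywhere, the derivatives of $\phi|\m{y}|^2$ and
$\phi\m{y}$ have $\C{L}^2$ norms at most $c\|\m{g}\|^2$ and $c\|\m{g}\|$
respectively. By Lemma~\ref{interp} with $s = 1$, replacing these two functions
by their interpolants changes each integral by at most $c\epsilon\|\m{g}\|^2$.
Hence, by (\ref{ip}) and (\ref{g}),
\begin{eqnarray*}
(L+1) \langle \phi\m{y}, \m{y} \rangle_\omega &\le&
\langle \phi\m{y}, \m{g} \rangle_\omega + c\epsilon\|\m{g}\|^2 \\
&\le& L \langle \phi\m{y}, \m{y} \rangle_\omega +
c \|\m{g}\| \, \|\chi\|_\omega + c\epsilon\|\m{g}\|^2 .
\end{eqnarray*}
Since $\phi \ge 1$, this bounds $\|\m{y}\|_\omega^2$ by the last two terms.
Using (\ref{g}) again,
\[
\|\m{g}\|^2 \le 2L^2 \|\m{y}\|_\omega^2 + 2\|\chi\|_\omega^2 \le
c \left( \|\m{g}\| \, \|\chi\|_\omega + \|\chi\|_\omega^2 +
\epsilon \|\m{g}\|^2 \right).
\]
For small $\epsilon$ it follows that
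$\|\m{g}\| \le c\|\chi\|_\omega \le
c\|\psi\|_\omega + c\sqrt{\epsilon} \, \|\m{g}\|$,
and the last term can be absorbed on the left.
\end{proof}

\section{Lipschitz continuity of $\C{T}^{-1}$ and proof of the main theorem}
\label{Lip}
We now verify the hypothesis (\ref{stable}) of Proposition~\ref{prop}.
\smallskip

\begin{lemma}\label{inf-bounds}
If Smoothness and {\rm (A1)} hold and $\epsilon \le \epsilon_1$, then the map
$(\ref{T})$ satisfies $(\ref{stable})$ in the norm $\|\cdot\|_\infty$, with
$\gamma$ independent of $h$ and $N$.
\end{lemma}

\begin{proof}
Let $\Delta$ denote the change in a quantity between two points of $\C{B}$,
and set
\[
e = \|\Delta\g{\theta}\|_\infty, \quad \delta = \|\Delta\C{T}\|_\infty, \quad
\sigma = \sqrt{\delta e} .
\]
The nodal values of $\Delta\m{U}$ are bounded by $e$, and those of
$\Delta\m{F}$, $\Delta\m{G}$, and $\Delta\m{W}$, as well as $\Delta\m{b}$, are
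bounded by $ce$. By (\ref{bounded}), $\delta \le ce$, and so
$\delta \le c\sigma$.

The Jacobian of $(\nabla_x H, \nabla_u H, -\nabla_\lambda H)$ with respect to
$(\m{x}, \m{u}, \g{\lambda})$ has symmetric part
${\rm diag}(\nabla^2_{(x,u)} H, \m{0})$. Integrating along a segment in
$\C{N}(t_{ki})$ and using (\ref{hess}), we find that at each node,
\[
\frac{\alpha}{2} \left( |\Delta\m{X}|^2 + |\Delta\m{U}|^2 \right) \le
\Delta\m{X}\tr \Delta\m{G} + \Delta\m{U}\tr \Delta\m{W} -
\Delta\g{\Lambda}\tr \Delta\m{F} .
\]
Since $\m{Z} - \m{U} \in N_{\C{U}}(\m{U})$, we have
$\Delta\m{U}\tr(\Delta\m{Z} - \Delta\m{U}) \ge 0$. Therefore
$\Delta\m{U}\tr \Delta\m{W} \le \Delta\m{U}\tr \Delta\C{T}_3 \le \sigma^2$, and
at each node,
\begin{equation}\label{mono}
\frac{\alpha}{2} \left( |\Delta\m{X}|^2 + |\Delta\m{U}|^2 \right) \le
\Delta\m{X}\tr \Delta\m{G} - \Delta\g{\Lambda}\tr \Delta\m{F} + \sigma^2 .
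\end{equation}

First, we sum (\ref{mono}) with the weights $h\omega_i$. On the right side,
substitute $\Delta\m{X} = \C{J}\Delta\m{F} + \Delta\C{T}_1$ and
$\Delta\g{\Lambda} = \Delta\m{b} + \C{J}^\dagger\Delta\m{G} + \Delta\C{T}_2$.
The terms containing $\C{J}$ and $\C{J}^\dagger$ cancel by (\ref{adjoint}),
and so
\begin{eqnarray*}
&& \langle \Delta\m{X}, \Delta\m{G} \rangle_\omega -
\langle \Delta\g{\Lambda}, \Delta\m{F} \rangle_\omega \\
&& \quad = \langle \Delta\C{T}_1, \Delta\m{G} \rangle_\omega -
\langle \Delta\C{T}_2, \Delta\m{F} \rangle_\omega -
\Delta\m{b}\tr (\Delta\m{X}_{KN} - \Delta\C{T}_{1KN}) \le c\sigma^2 .
\end{eqnarray*}
Here we used $\int_0^1 \Delta\m{F} = \Delta\m{X}_{KN} - \Delta\C{T}_{1KN}$, and
also $\Delta\m{b}\tr\Delta\m{X}_{KN} \ge 0$, which is due to the convexity
of $C$. Consequently,
\begin{equation}\label{2norm}
\|\Delta\m{X}\|_\omega + \|\Delta\m{U}\|_\omega \le c\sigma .
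\end{equation}

Next, we pass to the sup-norm for the state and costate. Since $\m{F}$ depends
only on $\m{X}$ and $\m{U}$, (\ref{bounded}) and (\ref{2norm}) give
$\|\Delta\m{X}\|_\infty \le \|\Delta\m{F}\|_\omega + \delta \le c\sigma$.
Hence $|\Delta\m{b}| \le c\sigma$, and at each node,
\[
|\Delta\m{G}| \le
L \left( |\Delta\g{\Lambda}| + |\Delta\m{U}| + |\Delta\m{X}| \right) \le
L|\C{J}^\dagger \Delta\m{G}| + L|\Delta\m{U}| + c\sigma .
\]
By Lemma~\ref{gronwall} and (\ref{2norm}), $\|\Delta\m{G}\| \le c\sigma$.
Then (\ref{bounded}) gives $\|\Delta\g{\Lambda}\|_\infty \le c\sigma$.

Finally, we use (\ref{mono}) at a single node. With the bounds just obtained,
it yields $\|\Delta\m{U}\|_\infty \le c(\sqrt{\sigma e} + \sigma)$. The same
bound holds for $\Delta\m{W}$, by the Lipschitz continuity of $\nabla_u H$, and
hence for $\Delta\m{Z} = \Delta\m{U} - \Delta\m{W} + \Delta\C{T}_3$. Altogether,
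$e \le c(\sqrt{\sigma e} + \sigma)$. This implies that
$e \le c\sigma = c\sqrt{\delta e}$, so $e \le c\delta$.
\end{proof}
\smallskip

We can now prove Theorem~\ref{maintheorem}. Lemma~\ref{residuallemma} with
$\eta = 2$ gives
\[
\|\C{T}(\g{\theta}^*)\|_\infty \le
c\epsilon \left( \|\ddot{\m{x}}^*\| + \|\ddot{\g{\lambda}}^*\| \right).
\]
Choose $\epsilon_0 \le \epsilon_1$ so that the right side is less than
$r/\gamma$ for $\epsilon \le \epsilon_0$. By Lemma~\ref{inf-bounds} and
Proposition~\ref{prop}, $\C{T}$ has a zero $\g{\theta}$ in the interior of
$\C{B}$. As shown in Section~\ref{abstract}, (\ref{recover}) then defines a
feasible point of (\ref{D}) and a multiplier satisfying
(\ref{dcostate})--(\ref{dcontrolmin}).

For any $\eta$ as in the theorem, Proposition~\ref{prop} and
Lemma~\ref{residuallemma} give
\[
\|\m{U} - \m{U}^*\|_\infty \le \|\g{\theta} - \g{\theta}^*\|_\infty \le
\gamma \C{R}_\eta .
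\]
Moreover,
\begin{eqnarray*}
\m{x}^N - \m{x}^* &=&
\C{J}(\m{F} - \m{F}^*) - (\m{x}^* - \m{a} - \C{J}\m{F}^*), \\
\g{\lambda}^N - \g{\lambda}^* &=&
\m{b} - \m{b}^* + \C{J}^\dagger(\m{G} - \m{G}^*) -
(\g{\lambda}^* - \m{b}^* - \C{J}^\dagger\m{G}^*).
\end{eqnarray*}
By (\ref{bounded}) and Lemma~\ref{residuallemma}, both are bounded everywhere by
$c\|\g{\theta} - \g{\theta}^*\|_\infty + \C{R}_\eta$. This proves (\ref{maineq}).

It remains to show that $(\m{x}^N, \m{u}^N)$ is a strict local minimizer.
Consider any feasible point of (\ref{D}) whose nodal values $(\m{X}', \m{U}')$
satisfy $\|\m{X}' - \m{X}^*\|_\infty \le r$ and
$\|\m{U}' - \m{U}^*\|_\infty \le r$. This includes all feasible points near
$(\m{x}^N, \m{u}^N)$, because $\g{\theta}$ is interior to $\C{B}$. Put
$\Delta\m{X} = \m{X}' - \m{X}$, $\Delta\m{U} = \m{U}' - \m{U}$, and
$\Delta\m{F} = \m{f}(\m{X}', \m{U}') - \m{F}$. By feasibility, the two states
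differ by $\C{J}\Delta\m{F}$. We use in turn the convexity of $C$, the identity
(\ref{adjoint}) with $\m{b} = \g{\Lambda} - \C{J}^\dagger\m{G}$, and the strong
convexity (\ref{hess}) of $H(\cdot, \cdot, \g{\Lambda}_{ki})$:
\begin{eqnarray*}
C(\m{X}'_{KN}) - C(\m{X}_{KN}) &\ge&
\m{b}\tr \Delta\m{X}_{KN} = \langle \m{b}, \Delta\m{F} \rangle_\omega \\
&=& \langle \g{\Lambda}, \Delta\m{F} \rangle_\omega -
\langle \m{G}, \Delta\m{X} \rangle_\omega \\
&\ge& \langle \m{W}, \Delta\m{U} \rangle_\omega + \frac{\alpha}{4}
\left( \|\Delta\m{X}\|_\omega^2 + \|\Delta\m{U}\|_\omega^2 \right).
\end{eqnarray*}
By (\ref{dcontrolmin}), $\langle \m{W}, \Delta\m{U} \rangle_\omega \ge 0$.
The objective therefore increases strictly unless $\Delta\m{X}$ and
$\Delta\m{U}$ vanish. In that case $\Delta\m{F} = \m{0}$ and the two feasible
points coincide. Theorem~\ref{maintheorem} is proved.

\section{Conclusions}
Under the smoothness and strong convexity assumptions of \cite{HHMRW}, the
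convergence rate for Radau $hp$-collocation on a uniform mesh follows from a
formula for the discrete adjoint, one interpolation estimate, a Gronwall
inequality, and the monotonicity of the Hamiltonian system. The only conditions
on the discretization are that $N \ge 2$ and that $h/N$ is small enough.
The exponents of $h$ in the bound are those of \cite{HHMRW}, so the faster
convergence in $h$ observed numerically there is not explained by this analysis.
The argument uses the pointwise convexity in (A1), and it does not address
weaker second-order conditions or state constraints.

\end{document}
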